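# THE OPTIMAL PERFORMANCE-COMPLEXITY TRADE-OFF UNDER ADAPTIVE KERNEL EVALUATIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This article studies how well the principal components or the classes of $n$ vectors of dimension $p$ can be recovered from a fraction $\varepsilon\to0$ of their inner products. The optimization runs over all algorithms, including those that choose each entry after seeing the previous ones. The budget turns out to act only through the rate $R=\frac np\,\varepsilon\log\frac1\varepsilon$. For one Gaussian spike of strength $\beta$, the optimal alignment is

$$\frac{\beta(1+\beta)(e^R-1)}{1+(1+\beta)^2(e^R-1)}+o(1)$$

whenever $R\le\log 2$, which covers every fixed ratio $p/n$. The formula is exact at all rates for budgets $o(n\log n)$, and is always within $0.014$ of the optimum. Several spikes share the rate by water-filling. For two-class clustering at fixed signal-to-noise ratio with $n\gg p\gg\log n$, the number of evaluations needed is of order $np/\log(n/p)$, with constants given by optimal stopping problems. Every data-independent puncturing mask needs at least order $np$.

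**Index Terms**— Large dimensional statistics; kernel query complexity; rate-distortion theory; PCA; clustering.

## 1. INTRODUCTION

Evaluating a full kernel matrix is often the bottleneck of learning from large datasets. Zarrouk, Couillet, Chatelain and Le Bihan [1] proposed to measure exactly what is lost by evaluating only part of it. They retain each entry of a spiked Gram matrix with probability $\varepsilon$ and compute the limiting alignment between the dominant eigenvector and the signal. With $c=p/n$, signal-to-noise ratio $\beta$ and small $\varepsilon$, their method needs $(1+\beta)^2\varepsilon/c$ to exceed approximately one. Similar formulas are known for two-way puncturing [2], thresholded and quantized kernels [3], and banded masks [4].

Each of these results describes one method, and so does not say what a given number of evaluations makes possible. The analyses of the Nyström method [5, 6, 7] likewise bound the cost of particular algorithms. Lower bounds against all adaptive algorithms exist for low-rank approximation [8], kernel ridge regression and kernel $k$-means [9]. They concern worst-case inputs and leave constants or logarithms undetermined. The faulty-oracle model [10] assumes independent noise on the pairs, whereas the noise in a Gram matrix has a geometry that an algorithm can exploit.

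Working with the data models of [1], this article:

- bounds the information that any adaptive algorithm can collect on a typical data point, using a log-determinant cost;
- constructs, with a negligible share of the budget, landmarks that deliver information at exactly the log-determinant cost;
- deduces the optimal trade-off for PCA with any fixed number of spikes and for two-class clustering, exactly in the ranges stated below and between explicit bounds elsewhere;
- proves that all data-independent masks, whatever the estimator, are suboptimal by a factor of order at least $\log(1/\varepsilon)$.

The underlying observation is that choosing kernel entries is a problem of lossy compression. The signal direction must be approximated by a short linear combination of data points, so the dataset serves as a random codebook. Our selection rule adapts the sparse regression encoder of Venkataramanan, Sarkar and Tatikonda [11] to a target and a codebook that are both hidden. Counting bounds for sparse approximation are also known [12]. The additional difficulty in the converse is that one evaluation informs on two points at once.

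Section 2 sets up the model and Section 3 states the main results. Section 4 applies them to clustering and to puncturing. The proofs occupy Section 5, and Section 6 lists what remains open.

## 2. MODEL AND PROBLEM SETTING

The data $x_1,\dots,x_n\in\mathbb R^p$ are independent, with

$$x_i=\sum_{a=1}^r\sqrt{\beta_a}\,y_{ia}e_a+\omega_i,\qquad \omega_i\sim\mathcal N(0,I_p),$$

and $K_{ij}=x_i^{\mathsf T}x_j$. By rotational invariance we may take the orthonormal signal directions $e_a$ to be canonical vectors. We let $\beta_a=b_a\beta$, where $r$ and $1=b_1\ge\dots\ge b_r>0$ are fixed. Set $\lambda_a=1+\beta_a$, $\lambda=\lambda_1$ and $\Lambda=\operatorname{diag}(\lambda_a)$. We consider two models.

- **(P)** The $y_{ia}$ are independent $\mathcal N(0,1)$. The strength $\beta$ may depend on $n$, with $\liminf\beta>0$.
- **(C)** Here $r=1$, $\beta>0$ is fixed, and the $y_i$ are uniform on $\{\pm1\}$.

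For $r=1$ these correspond to the PCA and clustering settings of [1], with $\beta=\|\mu\|^2$.

An *algorithm* knows the parameters and evaluates at most $M=\varepsilon n^2/2$ off-diagonal entries of $K$. It chooses each entry from the earlier answers and a random seed, and its computation is unrestricted. We write $S_i$ for the set of $j$ such that $K_{ij}$ is evaluated. In a *landmark algorithm*, every evaluated pair meets a possibly data-dependent set of $o(n)$ indices. Nyström methods, with any column selection rule, are examples.

Define

$$k=\frac Mn,\qquad L=\log\frac1\varepsilon,\qquad \kappa=\frac{2L}p,\qquad R=\kappa k=\frac{\varepsilon\log(1/\varepsilon)}{c}.$$

**Growth regime.** As $n\to\infty$, we assume that $\varepsilon\to0$, $k\to\infty$, and $\lambda^2R$ stays in a compact subset of $(0,\infty)$.

This is the scale on which the optimal performance is non-trivial. It implies $R=O(1)$, $k=o(p)$ and $L=o(p)$. In model (P), the ratio $c$ may vanish, converge or diverge.

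Write $x_i=\Sigma^{1/2}g_i$, with $\Sigma=\operatorname{diag}(\Lambda,I_{p-r})$ in (P) and $\Sigma=I_p$ in (C). Then $g_i=g_i^0$ in (P) and $g_i=g_i^0+\sqrt\beta y_ie_1$ in (C), where $g_i^0$ is standard Gaussian. Split $g_i=(u_i,z_i)\in\mathbb R^r\times\mathbb R^{p-r}$, and let $U_S,Z_S$ have columns $u_j,z_j$ for $j\in S$.

The central object is the $r\times r$ *information matrix*, defined for $|S|\le p-r$ by

$$\Omega(S)=U_S(Z_S^{\mathsf T}Z_S)^{-1}U_S^{\mathsf T},\qquad\text{so that}\qquad v^{\mathsf T}\Omega(S)v=\sup_{h\neq0}\frac{(v^{\mathsf T}U_Sh)^2}{\|Z_Sh\|^2}.\tag{1}$$

It is nondecreasing in $S$, with $\Omega(\emptyset)=0$. We measure its cost with the functions

$$\psi_0(\rho)=\log(1+\rho),\qquad \psi_1(\rho)=\begin{cases}\log(1+\rho),&\rho\le1,\\ \log(2\sqrt\rho),&\rho\ge1.\end{cases}$$

Both are increasing, continuously differentiable and 1-Lipschitz, and $\psi_0/2\le\psi_1\le\psi_0$.

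## 3. MAIN RESULTS

### 3.1. The cost of information

**Theorem 3.1 (Converse).** *Fix $D>0$. In either model and for every algorithm, there is a random set $\mathcal B\supseteq\{i:|S_i|>Dk\}$ with $\mathbb E|\mathcal B|\le(2/D+o(1))n$ such that*

$$\frac1n\,\mathbb E\sum_{i\notin\mathcal B}\operatorname{tr}\psi_1(\Omega(S_i))\le(1+o(1))R.\tag{2}$$

*For landmark algorithms, and for all algorithms when $M=o(n\log n)$, the same holds with $\psi_0$ in place of $\psi_1$.*

**Remark 1 (The factor two).** The sets $S_i$ have average size up to $2k$, so counting subsets alone gives $2R$ in (2). The gain comes from the fact that, below $\rho=1$, information is bought efficiently only from points with atypically large $\|u_j\|$. These points are too few for their own benefit to matter.

### 3.2. A matching selection of landmarks

Fix $C\geq1$ and set $\alpha_l=p^{-1}\sqrt{2L}\,e^{-\kappa(l-1)/2}$.

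1. **Pilot.** Evaluate all pairs in a set $P$ of $m=\lceil kL^2\rceil$ points. Let $\hat Q\in\mathbb R^{m\times r}$ hold the eigenvectors for the $r$ largest eigenvalues of this block, with its diagonal set to zero.
2. **Pool.** Take disjoint batches of $N=\lfloor n/(kL^3)\rfloor$ new points, one batch for each $a\le r$ and $\ell\le Ck$. For each pool point $j$, compute $\hat u_j=m^{-1/2}\Lambda^{-\gamma}\hat Q^{\mathsf T}K_{Pj}$, with $\gamma=1$ in (P) and $\gamma=\frac12$ in (C).
3. **Selection.** For each $a$ and for $\ell=1,2,\dots$ in turn, let $j_{a,\ell}$ maximize over batch $(a,\ell)$ the score
$$\hat u_{ja}-\sum_{l<\ell}\alpha_l\tilde K_{j,j_{a,l}}.$$
Here $\tilde K_{jj'}=K_{jj'}-\sum_b\beta_b\hat u_{jb}\hat u_{j'b}$ in (P), and $\tilde K=K$ in (C).

These steps involve $o(n)$ points and $O(k^2L^4+nk/L)=o(M)$ evaluations. Define

$$\phi_{a,\ell}=\sum_{l\le\ell}\alpha_lg_{j_{a,l}},\qquad t_\ell=1-e^{-\kappa\ell}.$$

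For any remaining point $i$, the number $g_i^{\mathsf T}\Sigma\phi_{a,\ell}=\sum_{l\le\ell}\alpha_lK_{i,j_{a,l}}$ costs $\ell$ evaluations.

**Theorem 3.2 (Landmarks).** *There is an orthogonal matrix $O$, depending only on the pilot points and commuting with $\Lambda$, with the following property. Set $[e_1',\dots,e_r']=[e_1,\dots,e_r]O$. For all $a,b\le r$ and all deterministic sequences $\ell\le\ell'\le Ck$,*

$$\langle\phi_{a,\ell},e_b'\rangle=\delta_{ab}t_\ell+o_P(R),\qquad\langle\phi_{a,\ell},\phi_{a,\ell'}\rangle=t_\ell+o_P(R).\tag{3}$$

Thus $k$ landmarks approximate a signal direction with squared error $e^{-R}$. This is Shannon's distortion for a Gaussian source in dimension $p$ described with $kL$ nats, which to first order is the entropy of a $k$-subset of the data.

### 3.3. Performance-complexity trade-off

In model (P), an algorithm outputs $\hat V\in\mathbb R^{n\times r}$ with orthonormal columns. Its alignment is $\zeta=\frac1n\mathbb E\|\hat V^{\mathsf T}Y\|_F^2$, where $Y=(y_{ia})$. Let $\zeta^*$ be the supremum over all algorithms. For $\iota\in\{0,1\}$, define

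$$f_a(\rho)=\frac{\beta_a\lambda_a\rho}{1+\lambda_a^2\rho},\qquad\Phi_\iota(R)=\max_{R_a\ge0,\ \sum_aR_a\le R}\ \sum_{a=1}^rf_a\big(\psi_\iota^{-1}(R_a)\big).$$

**Theorem 3.3 (Optimal PCA).** *In model (P),*

$$\Phi_0(R)-o(1)\le\zeta^*\le\Phi_1(R)+o(1),\qquad\Phi_1-\Phi_0<0.014\,r.$$

*The lower bound is attained by a polynomial-time landmark algorithm, and no landmark algorithm exceeds $\Phi_0(R)+o(1)$. Moreover,*

$$\zeta^*=\Phi_0(R)+o(1)$$

*if the maximizer in $\Phi_0(R)$ has all $R_a\le\log2$, or if $M=o(n\log n)$.*

For $r=1$, $\Phi_0$ is the formula in the abstract. If $c$ is bounded below, then $R\to0$ and the theorem is exact.

**Corollary 3.3.1.** *If $r=1$ and $\liminf c>0$, then*

$$\zeta^*=\frac{\beta^2\varepsilon\log(1/\varepsilon)}{c+\beta^2\varepsilon\log(1/\varepsilon)}+o(1).$$

**Remark 2 (Water-filling).** The program $\Phi_0$ is concave. For some level $\theta>0$, the spikes with $\beta_a\lambda_a\le\theta$ receive no rate, and the others satisfy

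$$\beta_a\lambda_ae^{R_a}=\theta\big(1+\lambda_a^2(e^{R_a}-1)\big)^2.$$

**Remark 3 (Size of the exact range).** For one spike, $R=\log2$ already yields a fraction $\lambda^2/(1+\lambda^2)$ of the value $\beta/\lambda$ available when $X$ and $e_1$ are known. For $\beta=2$ this fraction is 90%, at a cost asymptotic to $np/(2\log_2(n/p))$ evaluations.

## 4. APPLICATIONS

### 4.1. Two-class clustering

In model (C), let $\mathrm{err}^*$ be the infimum over algorithms of the expected misclassification rate, up to a global sign. Some points are easier to classify than others, and it pays to stop evaluating them early.

Let $\xi_t=\sqrt\beta\,yt+W_t$, where $y$ is a uniform sign and $W$ is an independent Brownian motion. Define

$$\mathcal E_\iota(R)=\inf\left\{\mathbb E\frac1{1+e^{2\sqrt\beta|\xi_\tau|}}\ :\ \mathbb E\,\psi_\iota\Big(\frac\tau{1-\tau}\Big)\le R\right\},$$

where $\tau\le1$ ranges over randomized stopping times of $\xi$. For $\iota=0$, the cost is $\mathbb E\log\frac1{1-\tau}$.

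**Theorem 4.1 (Optimal clustering).** *In model (C),*

$$\mathcal E_1(R)-o(1)\le\mathrm{err}^*\le\mathcal E_0(R)+o(1),\qquad \mathcal E_1(R)\ge\mathcal E_0(2R).$$

*The value $\mathcal E_0(R)+o(1)$ is the optimum among landmark algorithms. It is the optimum among all algorithms if $M=o(n\log n)$.*

*As $\beta\to\infty$ with $\beta R=s$ fixed, $\mathcal E_0(R)$ and $\mathcal E_1(R)$ both converge to the root $\eta\in(0,\frac12)$ of*

$$(1-2\eta)\log\frac{1-\eta}\eta=2s.\tag{4}$$

Suppose $n/p\to\infty$ and $\log n=o(p)$. A fixed rate $R$ then corresponds to

$$M\sim\frac{R\,np}{2\log(n/p)}.$$

As $R$ runs from $0$ to $\infty$, both curves decrease from $\frac12$ to the Bayes error $\mathbb P(\mathcal N(0,1)>\sqrt\beta)$. Every target error $\eta$ strictly between these values therefore costs $\Theta(np/\log(n/p))$ evaluations. Taking $\beta$ large after $n\to\infty$, the optimal cost over all algorithms is

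$$(1+o_\beta(1))\,\frac{(1-2\eta)\log\frac{1-\eta}\eta}{4\beta}\cdot\frac{np}{\log(n/p)}.$$

The labels here are bounded, so the logarithmic gain does not rely on the Gaussian prior of model (P).

### 4.2. Comparison with puncturing

**Proposition 4.2 (Data-independent masks).** *Replace the assumption on $\lambda^2R$ by $\lambda^2\varepsilon/c\to0$. Suppose the evaluated entries are chosen independently of the data and number at most $M$ on average. Then every estimator has alignment tending to $0$ in (P), and error tending to $\frac12$ in (C).*

The threshold found in [1] thus has the best possible order among such masks. In our growth regime, however, $\lambda^2\varepsilon/c=\lambda^2R/L\to0$. At the budgets of Theorems 3.3 and 4.1, every data-independent mask fails completely. Its budget must grow by a factor of order at least $\log(1/\varepsilon)$ before it recovers anything.

## 5. PROOFS OF THE MAIN RESULTS

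Implicit constants may depend on $C$, $D$, $r$, the $b_a$ and the bounds in the growth regime.

We use the following fact repeatedly. Let $\mathcal F_j$ be generated by the seed, all answers, the vectors $(g_l)_{l\ne j}$ and the shift $g_j-g_j^0$. Once the seed and the other points are fixed, the algorithm makes linear measurements of $g_j$, each in a direction determined by the previous results. By induction on these measurements,

$$g_j^0\mid\mathcal F_j\sim\mathcal N(\Pi_jg_j^0,\ I-\Pi_j),\tag{5}$$

where $\Pi_j$ projects onto $\operatorname{span}\{\Sigma g_l:l\in S_j\}$. Computing $\mathbb E\|g_j^0\|^2=p$ from (5) gives

$$\mathbb E\|\Pi_jg_j^0\|^2=\mathbb E\operatorname{rank}\Pi_j\le\mathbb E|S_j|.\tag{6}$$

### 5.1. Proof of Theorem 3.1

Let $\mathcal X=\{j:\|u_j\|^2>\sqrt L\}$, so that $\mathbb E|\mathcal X|=o(n)$.

**Lemma 5.1.** *There is $c_0>0$ such that, with probability tending to one, every $S$ with $1\le|S|\le Dk$ satisfies*

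$$\sigma_{\min}(Z_S)^2\ge c_0p,\tag{7}$$

$$\operatorname{tr}\psi_0(\Omega(S))\le\kappa|S|+o(R),\tag{8}$$

$$\operatorname{tr}\psi_1(\Omega(S))\le\kappa\big(|S\cap\mathcal X|+\tfrac12|S\setminus\mathcal X|\big)+o(R).\tag{9}$$

*The $o(R)$ terms are deterministic and do not depend on $S$.*

*Proof.* **Counting.** Since $n=2ke^L$, the number of disjoint pairs $(H,J)$ of total size $s$ is at most

$$(2en/s)^s\le e^{sL+4k}.\tag{10}$$

A standard Gaussian $q\times s$ matrix with $q\geq s\geq2$ satisfies [13, Prop. A.3]

$$\mathbb P(\sigma_{\min}\le x)\le\Big(\frac{e\sqrt q\,x}{q-s+1}\Big)^{q-s+1}.$$

Take $q=p-r$, $s=\lfloor Dk\rfloor+r$ and $x^2=c_0p$. For small $c_0$ the probability is at most $(2e\sqrt{c_0})^{p/2}$, while (10) is $e^{O(p)}$. A small enough $c_0$ therefore gives (7) for all sets of size up to $Dk+r$.

**A determinant bound.** Fix disjoint $H,J$ with $|H|\ge r$ and $s=|H|+|J|\le Dk+r$. Let $U_H^0$ be the Gaussian part of $U_H$. Let $\Omega_H$ be the matrix (1) formed from $U_H^0$ and $Z_H$. Let $\Omega_{H,J}$ be the one formed from $[U_H^0,0]$ and $[Z_H,Z_J]$. By (1), $0\prec\Omega_H\preceq\Omega_{H,J}$ almost surely. Put

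$$G(H,J)=\log\det(I+\Omega_H)+\log\det\Omega_{H,J}-\log\det\Omega_H.$$

We claim that $e^{-G(H,J)}$ is a product of $s$ independent Beta variables. Write $\Delta(A)=\det(A^{\mathsf T}A)$. This is the product of the squared distances from each column of $A$ to the span of the previous columns. First,

$$\det(I+\Omega_H)^{-1}=\frac{\Delta(Z_H)}{\Delta([g_j^0]_{j\in H})}=\prod_{j\in H}\frac{\operatorname{dist}^2(g_j^0,\ V_j+\operatorname{span}(e_1,\dots,e_r))}{\operatorname{dist}^2(g_j^0,V_j)},$$

where $V_j$ is spanned by the earlier $g_l^0$ with $l\in H$.

Next, multiply $U_H^0$ and $Z_H$ on the right by the same orthogonal matrix, so that they become $[U_1,0]$ and $[Z_1,Z_2]$ with $U_1$ of size $r\times r$. This changes neither $\Omega_H$ nor $\Omega_{H,J}$. Schur complements give

$$\frac{\det\Omega_H}{\det\Omega_{H,J}}=\frac{\Delta([Z_1,Z_2,Z_J])\,\Delta(Z_2)}{\Delta([Z_1,Z_2])\,\Delta([Z_2,Z_J])}=\prod_{j\in J}\frac{\operatorname{dist}^2(z_j,\ V_j'+\operatorname{span}Z_1)}{\operatorname{dist}^2(z_j,V_j')},$$

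where $V_j'$ is spanned by $Z_2$ and the earlier $z_l$ with $l\in J$.

In both products, each factor compares the distances from a fresh Gaussian vector to two nested subspaces whose dimensions differ by $r$. Given the past, it has law $\mathrm{Beta}(q/2,r/2)$ for a deterministic $q=p-O(k)$. This proves the claim.

Let $B$ be such a factor, fix $\delta\in(0,1)$, and set $h=(1-\delta)p/2$. Then

$$\mathbb EB^{-h}=\frac{\Gamma(\frac q2-h)\,\Gamma(\frac{q+r}2)}{\Gamma(\frac q2)\,\Gamma(\frac{q+r}2-h)}\to\delta^{-r/2}.$$

For fixed $\eta>0$, Markov's inequality yields

$$\mathbb P\big(G(H,J)>\kappa s+\eta R\big)\le(2\delta^{-r/2})^s\,e^{-(1-\delta)L(s+\eta k)}.$$

Choose $\delta=\min\{1,\eta/(D+1)\}/4$, multiply by (10), and sum over $s$. The total is at most $\exp(-\eta kL/2+O_\eta(k))$, which tends to zero. Letting $\eta\to0$ slowly, we obtain with high probability

$$G(H,J)\le\kappa(|H|+|J|)+o(R)\quad\text{for all such }H,J.\tag{11}$$

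**Averaging.** Let $\rho_a'\le\rho_a$ be the ordered eigenvalues of $\Omega_H$ and $\Omega_{H,J}$. Since

$$\psi_1(\rho)=\min_{0<\rho'\le\rho}\Big\{\log(1+\rho')+\tfrac12\log\frac\rho{\rho'}\Big\},$$

two applications of (11) give

$$\operatorname{tr}\psi_1(\Omega_{H,J})\le\tfrac12G(H,\emptyset)+\tfrac12G(H,J)\le\kappa\big(|H|+\tfrac12|J|\big)+o(R).\tag{12}$$

As $R$ is bounded, this also shows that $\|\Omega_{H,J}\|=O(R)$.

**Restoring the omitted coordinates.** Given $S$, let $J=S\setminus\mathcal X$. Let $H$ consist of $S\cap\mathcal X$ and $r$ indices outside $S$. Then $U_{H\cup J}=[U_H^0,0]+U'$, where $\|U'\|_F^2=O(k\sqrt L)$. By (7),

$$\big\|U'(Z_{H\cup J}^{\mathsf T}Z_{H\cup J})^{-1/2}\big\|^2=O(k\sqrt L/p)=o(R).$$

Hence $\|\Omega(H\cup J)-\Omega_{H,J}\|=o(R)$. Since $\Omega(S)\preceq\Omega(H\cup J)$ and $\kappa r=o(R)$, (12) implies (9).

For (8), repeat this last step with $J=\emptyset$ and $H$ equal to $S$ plus $r$ indices, using (11) in place of (12). ∎

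We now prove the theorem. Set $\mathcal B=\{1,\dots,n\}$ when the event of the lemma fails. Let $\mathcal H=\{i:|S_i|>Dk\}$, so that $|\mathcal H|\le2n/D$.

*General algorithms.* Take $\mathcal B=\mathcal H\cup\mathcal X$ and sum (9) over $i\notin\mathcal B$. An evaluated pair with one endpoint in $\mathcal X$ is counted at most once, with weight $1$. A pair with no endpoint in $\mathcal X$ is counted at most twice, with weight $\frac12$. The sum is therefore at most $\kappa M+o(nR)$, which is (2).

*Landmark algorithms.* Take $\mathcal B$ to be the union of $\mathcal H$ and the landmark set. Then $\sum_{i\notin\mathcal B}|S_i|\le M$, and (8) applies.

*Budgets $M=o(n\log n)$.* Here $k=o(L)$. Take $\mathcal B=\mathcal H$. By (8),

$$\sum_{i\notin\mathcal H}\log\det\big(I+\Omega(S_i\cap\mathcal H)\big)\le\kappa M+o(nR).$$

For each $i\notin\mathcal H$, insert the indices $j\in S_i\setminus\mathcal H$ in increasing order. Let $V$ be the span of the vectors $g_l$ already present. Let $V^+=V+\operatorname{span}(e_1,\dots,e_r)$, and let $P_{ij}$ project onto $V^+\cap V^\perp$. By the first product formula above and (7), inserting $j$ raises the log-determinant by

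$$\log\Big(1+\frac{\|P_{ij}g_j\|^2}{\operatorname{dist}^2(g_j,V^+)}\Big)\le\frac{\|P_{ij}g_j\|^2}{c_0p}.$$

The sets $S_i$, the set $\mathcal H$ and the projector $P_{ij}$ are $\mathcal F_j$-measurable, and $P_{ij}$ has rank $r$. By (5),

$$\mathbb E\big[\|P_{ij}g_j\|^2\mid\mathcal F_j\big]=O\big(1+\|\Pi_jg_j^0\|^2\big).$$

Each $j\notin\mathcal H$ is inserted for at most $Dk$ values of $i$. By (6), the expected total increase is

$$O\Big(\frac kp\sum_j(1+\mathbb E|S_j|)\Big)=O\Big(\frac{nRk}L\Big)=o(nR).\qquad∎$$

### 5.2. Proof of Theorem 3.2

**The pilot.** Since $\lambda^2m/p\asymp L$, we have $\sqrt{mp}=o(\lambda m)$. Split the pilot data matrix $X_P$ into its first $r$ rows $X_1$ and the independent block $Z=Z_P$. Put

$$Q=X_1^{\mathsf T}(X_1X_1^{\mathsf T})^{-1/2},\qquad\Xi=Z^{\mathsf T}Z-(p-r)I.$$

We use four standard estimates.

- By the law of large numbers, $X_1X_1^{\mathsf T}=m\Lambda+o_P(\lambda m)$.
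- By independence, $\mathbb E\|\Xi Q\|_F^2=r(p-r)(m+1)$ and $\mathbb E\|ZQ\|_F^2=r(p-r)$.
- We have $\|Z\|\le\sqrt m+\sqrt p+O_P(1)$ [14]. Hence $\Xi\preceq(m+o_P(\lambda m))I$.
- The diagonal of $X_1^{\mathsf T}X_1+\Xi$ has norm $O_P(\lambda\log m+\sqrt{p\log m})=o_P(\lambda m)$.

The pilot block with zero diagonal therefore equals, in operator norm,

$$mQ\Lambda Q^{\mathsf T}+(I-QQ^{\mathsf T})\,\Xi\,(I-QQ^{\mathsf T})+o_P(\lambda m).$$

The distinct values among $\lambda_1,\dots,\lambda_r,1$ are separated by a constant times $\lambda$. By the Davis–Kahan theorem, $\hat Q=QO+o_P(1)$ for an orthogonal $O$ commuting with $\Lambda$.

Now $\hat u_j=\hat E^{\mathsf T}g_j$, where

$$\hat E=[\hat e_1,\dots,\hat e_r]=m^{-1/2}\Sigma^{1/2}X_P\hat Q\Lambda^{-\gamma}.$$

Since $X_1Q=(X_1X_1^{\mathsf T})^{1/2}$, the top block of $\hat E$ is $O+o_P(1)$. The bottom block is $o_P(1)$, because

$$\|Z\hat Q\|=O_P(\sqrt p)+o_P(\sqrt m)=o_P(\lambda\sqrt m).$$

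From now on, we condition on a pilot for which $\max_a\|\hat e_a-e_a'\|$ is below a suitable deterministic $o(1)$ sequence.

**The selection.** Fix $a$ and write $\phi_\ell=\phi_{a,\ell}$, $w_\ell=e_a'-\phi_\ell$ and $\nu_\ell=\|w_\ell\|^2$. The score at step $\ell+1$ is $\langle\hat w_\ell,g_j\rangle$, where $\hat w_\ell=\hat e_a-A\phi_\ell$. Here $A=\Sigma-\sum_b\beta_b\hat e_b\hat e_b^{\mathsf T}$ in (P), and $A=I$ in (C). In both cases $\|A-I\|=o(\lambda)$.

Let $\sigma$ be the first $\ell$ at which $\|\phi_\ell\|^2>2CR$ or $\nu_\ell<e^{-\kappa\ell}/2$. Before $\sigma$, the quantity $\nu_\ell$ is bounded above and away from zero. Also $\|\hat w_\ell-w_\ell\|=o(1)$, since $\lambda\sqrt R=O(1)$.

Each batch is independent of the past. Given the past, the selected vector is therefore

$$g=\chi\,\frac{\hat w_\ell}{\|\hat w_\ell\|}+g^\perp+g',$$

where $\chi$ is the maximum of $N$ independent standard normals and $g^\perp$ is standard Gaussian on $\hat w_\ell^\perp$. The term $g'$ is zero in (P) and has norm at most $3\sqrt\beta$ in (C).

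Since $\log N\sim L$, we have $\mathbb E\chi\sim\sqrt{2L}$ and $\mathbb E\chi^4=O(L^2)$. Write $\mathbb E_\ell$ for expectation given the past. For $\ell<\sigma$ and any vector $v$ of bounded norm determined by the past,

$$\mathbb E_\ell g=\sqrt{2L}\Big(\frac{w_\ell}{\sqrt{\nu_\ell}}+o(1)\Big),\quad\mathbb E_\ell\langle g,v\rangle^2=O(L),\quad\mathbb E_\ell\|g\|^2\sim p,\quad\mathbb E_\ell\|g\|^4=O(p^2).$$

As $w_{\ell+1}=w_\ell-\alpha_{\ell+1}g$, it follows that, uniformly in $\ell<\sigma$,

$$\mathbb E_\ell[\nu_{\ell+1}-\nu_\ell]=\kappa\big(e^{-\kappa\ell}-2e^{-\kappa\ell/2}\sqrt{\nu_\ell}+o(1)\big),\tag{13}$$

$$\mathbb E_\ell\langle w_{\ell+1}-w_\ell,v\rangle=-\kappa\Big(\frac{e^{-\kappa\ell/2}}{\sqrt{\nu_\ell}}\langle w_\ell,v\rangle+o(1)\Big).\tag{14}$$

Both increments have conditional second moment $O(\kappa^2)$. By Doob's inequality, the martingale parts stopped at $\sigma$ are uniformly $O_P(\kappa\sqrt k)=o_P(R)$. The accumulated $o(1)$ terms and discretization errors are $o(R)$.

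The equation $\nu'=e^{-s}-2e^{-s/2}\sqrt\nu$ with $\nu(0)=1$ has solution $e^{-s}$, and its right side is Lipschitz in the region considered. Apply Gronwall's inequality first to (13) and then to (14). Up to and including time $\sigma$, we get

$$\nu_{\ell'}=e^{-\kappa\ell'}+o_P(R),\qquad\langle w_{\ell'},v\rangle=e^{-\kappa(\ell'-\ell)}\langle w_\ell,v\rangle+o_P(R),\tag{15}$$

uniformly in $\ell'\ge\ell$, for bounded $v$ determined at time $\ell$.

Taking $\ell=0$ and $v=e_a'$ gives $\|\phi_{\ell'}\|^2=t_{\ell'}+o_P(R)\le CR+o_P(R)$. So, with high probability, neither stopping condition is met during the $Ck$ steps. Finally, (15) with $v=e_b'$ at time $0$, and with $v=w_\ell$ at time $\ell$, gives (3). ∎

### 5.3. Proof of Theorem 3.3

**Properties of $\Phi_\iota$.** Write $f_a(\psi_\iota^{-1}(s))=\frac{\beta_a}{\lambda_a}(1-1/F(s))$, where $F=1+\lambda_a^2\psi_\iota^{-1}$. The inverse $\psi_\iota^{-1}(s)$ equals $e^s-1$, except that $\psi_1^{-1}(s)=e^{2s}/4$ for $s\ge\log2$.

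On each piece $F\le F'$ and $F''\le2F'$, so $(1/F)''\ge0$. As $F$ is continuously differentiable, $f_a\circ\psi_\iota^{-1}$ is concave. Consequently $\Phi_\iota$ is concave, nondecreasing and $\lambda^2$-Lipschitz, with $\Phi_\iota(0)=0$.

The two objectives and their gradients agree on $[0,\log2]^r$. A maximizer for $\Phi_0$ in this cube thus satisfies the first-order conditions for $\Phi_1$, and then $\Phi_0(R)=\Phi_1(R)$. In general, for $x=e^s\ge2$,

$$f_a(x^2/4)-f_a(x-1)\le\frac{\beta_a}{\lambda_a^3}\cdot\frac{(x-2)^2}{x^2(x-1)}\le\frac4{27}\cdot0.091<0.014.$$

Here the second factor is largest at $x=3+\sqrt5$.

**A matrix inequality.** We claim that every $\Omega\succeq0$ satisfies

$$\sum_a\frac{\beta_a}{\lambda_a}\Big(1-\big[(I+\Lambda\Omega\Lambda)^{-1}\big]_{aa}\Big)\le\Phi_\iota\big(\operatorname{tr}\psi_\iota(\Omega)\big).\tag{16}$$

Put $T=(I+\Omega)^{-1}$ and $\rho_a=1/T_{aa}-1$. For $B\succ0$ we have $1/[B^{-1}]_{aa}=\min_{v_a=1}v^{\mathsf T}Bv$. Since $\Lambda\succeq I$,

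$$\frac1{[(I+\Lambda\Omega\Lambda)^{-1}]_{aa}}=\lambda_a^2\min_{v_a=1}v^{\mathsf T}(\Lambda^{-2}+\Omega)v\le\lambda_a^2\Big(\lambda_a^{-2}-1+\frac1{T_{aa}}\Big)=1+\lambda_a^2\rho_a.$$

The left side of (16) is thus at most $\sum_af_a(\rho_a)$.

The function $t\mapsto\psi_\iota(1/t-1)$ equals $-\log t$, except that for $\iota=1$ and $t\le\frac12$ it equals $\log2+\frac12\log\frac{1-t}t$. It is convex on $(0,1]$. Jensen's inequality in the eigenbasis of $T$ gives $\sum_a\psi_\iota(\rho_a)\le\operatorname{tr}\psi_\iota(\Omega)$, which proves (16).

**Upper bound.** Let $u^{(a)}=(u_{ia})_{i\le n}$. The $a$-th column of $Y$ equals $\sqrt{\beta_a/\lambda_a}\,u^{(a)}$ plus an $\mathcal N(0,\lambda_a^{-1}I_n)$ vector independent of the data. Hence

$$\zeta=\frac1n\sum_a\frac{\beta_a}{\lambda_a}\,\mathbb E\|\hat V^{\mathsf T}u^{(a)}\|^2+o(1).$$

We remove the sign ambiguity with vanishing side information, a standard device (see, e.g., [15]). After the algorithm ends, reveal $\sqrt\vartheta\,u_i+\mathcal N(0,I_r)$ for every $i$. Let $\bar u$ and $\mathcal C_\vartheta$ be the posterior mean and covariance of $u\in\mathbb R^{nr}$, given this information, the seed and the answers.

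We use the Gaussian channel identity [16]

$$\frac d{d\vartheta}\mathbb E\operatorname{tr}\mathcal C_\vartheta=-\mathbb E\|\mathcal C_\vartheta\|_F^2.$$

Integrating it over $[0,n^{-1/2}]$ shows that some $\vartheta\le n^{-1/2}$ satisfies $\mathbb E\|\mathcal C_\vartheta\|_F^2\le rn^{3/2}$. For this $\vartheta$,

$$\mathbb E\|\hat V^{\mathsf T}u^{(a)}\|^2\le\sum_i\mathbb E\bar u_{ia}^2+r\,\mathbb E\|\mathcal C_\vartheta\|=\sum_i\mathbb E\bar u_{ia}^2+o(n).$$

Revealing $(g_j)_{j\ne i}$ as well can only increase $\mathbb E\bar u_{ia}^2$. The answers involving $i$ are $U_{S_i}^{\mathsf T}\Lambda u_i+Z_{S_i}^{\mathsf T}z_i$. By (5), when $|S_i|\le Dk$ the conditional covariance of $u_i$ then becomes

$$\big((1+\vartheta)I+\Lambda\Omega(S_i)\Lambda\big)^{-1}\succeq\big(I+\Lambda\Omega(S_i)\Lambda\big)^{-1}-\vartheta I.$$

Apply (16) for $i\notin\mathcal B$, and bound the contribution of each $i\in\mathcal B$ by $r$. Jensen's inequality gives

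$$\zeta\le\Phi_\iota\Big(\frac1n\mathbb E\sum_{i\notin\mathcal B}\operatorname{tr}\psi_\iota(\Omega(S_i))\Big)+\frac rn\mathbb E|\mathcal B|+o(1).\tag{17}$$

By Theorem 3.1 and $\lambda^2R=O(1)$, this is at most $\Phi_\iota(R)+2r/D+o(1)$. This holds for $\iota=1$ always, and for $\iota=0$ in the two special cases of that theorem. Now let $D\to\infty$.

**Lower bound.** Let $(R_a)$ be a maximizer in $\Phi_0(R)$. Choose integers $\ell_a=R_a/\kappa-o(k)$, leaving room in the budget for the selection stage. For each point $i$ outside the pilot and the pool, compute $\hat y_{ia}=g_i^{\mathsf T}\Sigma\phi_{a,\ell_a}$. Set $\hat y_{ia}=0$ for the other points. Let the columns of $\hat V$ span these $r$ vectors.

Passing to subsequences, we may assume that each $R_a/R$ converges. If the limit is zero, spike $a$ contributes $o(1)$ to $\Phi_0(R)$. Otherwise, put $t=1-e^{-R_a}$ and $Y'=YO$.

Given the pilot and the pool, the pairs $(\hat y_{ia},Y'_{ia})$ are independent centered Gaussian vectors. By (3),

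$$\operatorname{Var}\hat y_{ia}=\lambda_a^2t^2+t(1-t)+o_P(R),\qquad\operatorname{Cov}(\hat y_{ia},Y_{ia}')^2=\beta_a\lambda_at^2+o_P(R).$$

Their squared correlation is $f_a(e^{R_a}-1)+o_P(1)$. By the law of large numbers,

$$\frac1n\|\hat V^{\mathsf T}Y\|_F^2=\frac1n\|\hat V^{\mathsf T}Y'\|_F^2\ge\Phi_0(R)-o_P(1).$$

The left side is nonnegative, so the bound passes to expectations. ∎

### 5.4. Proof of Theorem 4.1

The function $t\mapsto\psi_\iota(t/(1-t))$ is convex with slope one at zero. Every admissible $\tau$ thus has $\mathbb E\tau\le R$, and so $\mathbb E|\xi_\tau|\le\sqrt\beta R+\sqrt R$. It follows that $\mathcal E_\iota(R)\to\frac12$ as $R\to0$.

Randomization makes $\mathcal E_\iota$ convex, so it is continuous on $[0,\infty)$. By passing to subsequences, we may treat $R$ as fixed. The inequality $\mathcal E_1(R)\ge\mathcal E_0(2R)$ follows from $\psi_1\ge\psi_0/2$.

**Lower bound.** After the algorithm ends, reveal the labels of $\lceil\sqrt n\rceil$ random points and fix the global sign by majority vote. The expected error with this sign exceeds the expected error up to sign by $o(1)$.

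Choose $i$ uniformly, and condition on the seed and on all other points with their labels. Let $q_1,q_2,\dots$ be the Gram–Schmidt vectors of the $x_j$, $j\in S_i$, in order of evaluation. Put $\theta_l=\langle q_l,e_1\rangle$. Given $y_i$ and the past, the $l$-th new measurement is equivalent to

$$\langle q_l,x_i\rangle\sim\mathcal N(\sqrt\beta\,y_i\theta_l,1).$$

It can be simulated by observing $\xi$ for a further time $\theta_l^2$ and dividing the increment by $\theta_l$. If $\theta_l=0$, independent noise is used.

Unless $i$ is revealed, which has probability $o(1)$, its label is thus decided at the randomized stopping time $\tau=\sum_l\theta_l^2\le1$. The error probability is at least $\mathbb E(1+e^{2\sqrt\beta|\xi_\tau|})^{-1}-o(1)$.

The time $\tau$ is the squared norm of the projection of $e_1$ onto $\operatorname{span}\{x_j:j\in S_i\}$. When $|S_i|\le Dk$, the Sherman–Morrison formula gives $\tau/(1-\tau)=\Omega(S_i)$. For fixed $t_*<1$, Theorem 3.1 therefore shows that $\tau\wedge t_*$ has expected cost at most

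$$R+\frac2D\,\psi_\iota\Big(\frac{t_*}{1-t_*}\Big)+o(1).$$

Here $\iota=1$ in general, and $\iota=0$ in the two special cases. Truncation at $t_*$ changes the error by at most $\sqrt\beta\,\mathbb E\sup_{t_*\le t\le1}|\xi_t-\xi_{t_*}|$. Let $n\to\infty$, then $D\to\infty$, then $t_*\to1$.

**Upper bound.** Take a nearly optimal $\tau$ for $\mathcal E_0(R)$. Truncate it below $1$, round it up to a fine finite grid, and replace it by $0$ with a small probability. By path continuity, these operations can make its cost strictly smaller than $R$ while changing its error arbitrarily little.

Given the grid values of $\xi$, the intermediate Brownian bridges do not depend on $y$. The rule can therefore be implemented from the grid values and independent randomness.

For each positive grid time $t$, set $\ell(t)=\lfloor\kappa^{-1}\log\frac1{1-t}\rfloor$. Select landmarks with $C$ large enough that all $\ell(t)\le Ck$. Consider a remaining point $i$, and condition on the pilot, the pool and $y_i$.

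The vector $(\langle x_i,\phi_{1,\ell(t)}\rangle)_t$ is then Gaussian. By (3), its mean and covariance converge in probability to those of $(\xi_t)_t$ with label $Oy_i$, where $O=\pm1$ is the same for all $i$. The limiting covariance is nonsingular, so the laws converge in total variation.

Apply the rule independently to each remaining point. The error converges to that of $\tau$. The cost per point is at most $Ck$, and its conditional mean is

$$\frac kR\Big(\mathbb E\log\frac1{1-\tau}+o_P(1)\Big).$$

By the law of large numbers, the total stays below $M$ with probability tending to one. Otherwise the algorithm stops when the budget is reached.

**Large $\beta$.** This is Wald's computation [17]. Up to time $\tau$, the two Kullback–Leibler divergences between the hypotheses $y=\pm1$ average to $2\beta\,\mathbb E\tau\le2s$. By data processing and convexity, a rule with error $\eta'$ satisfies $(1-2\eta')\log\frac{1-\eta'}{\eta'}\le2s$. Hence $\mathcal E_\iota(R)\ge\eta$, with $\eta$ as in (4).

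Conversely, stop when $2\sqrt\beta|\xi_t|$ first reaches $\log\frac{1-\eta}\eta$. This rule has error $\eta$, and $\beta\tau$ has mean $s$ and a law that does not depend on $\beta$. Truncating it at $\beta^{-1/2}$ gives error $\eta+o(1)$ and cost at most $(1+o(1))R$. Replacing it by $0$ with probability $o(1)$ makes it admissible. ∎

### 5.5. Proof of Proposition 4.2

The assumption gives $k=o(p)$. Take $\mathcal B=\{i:|S_i|>Dk\}$, so that $\mathbb E|\mathcal B|\le2n/D$. For a set $S$ independent of the data with $|S|\le Dk$, the mean of the inverse Wishart law gives

$$\mathbb E\operatorname{tr}\Omega(S)=\frac{|S|\,\mathbb E\|u_1\|^2}{p-r-|S|-1}.$$

The left side of (2) is therefore $O(k/p)=O(\varepsilon/c)$. In (P), inequality (17) gives $\zeta\le O(\lambda^2\varepsilon/c)+2r/D+o(1)$, and we let $D\to\infty$. In (C), the lower bound of Section 5.4 applies with limiting rate zero and gives error at least $\frac12-o(1)$. ∎

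## 6. CONCLUSION AND DISCUSSION

When few kernel entries can be evaluated, the optimal performance is governed by $\varepsilon\log(1/\varepsilon)/c$, whereas that of puncturing is governed by $\varepsilon/c$. The algorithm that achieves this spends a vanishing share of its budget encoding the signal directions in a few data points. It then compares all other points to those few.

One case is settled only up to explicit bounds. For budgets of order $n\log n$ or more, we have not excluded that evaluations between typical points help once a point has received rate $\log2$ on a component. Their possible benefit is less than $0.014$ in alignment per spike. For clustering it is at most a factor two in budget, and that factor tends to one as $\beta$ grows. We conjecture that $\Phi_0$ and $\mathcal E_0$ are exact throughout.

The results are first-order asymptotics in $\log(1/\varepsilon)$, so convergence should be expected to be slow. The optimal adaptive trade-off at fixed $\varepsilon$ remains open, as does its extension to several classes.
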